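\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{The critical output dimension of t-SNE for point clouds on a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeong and Wu proved that for a large sample from a compact manifold, with perplexity proportional to the sample size, the planar t-SNE gradient flow is bounded and the Kullback--Leibler (KL) divergence has a minimizer. Their argument reaches output dimension three and stops there. We show that both theorems hold in dimension four and that both are false in every dimension $k\ge5$. The counterexample is a single smooth five-dimensional manifold. Almost surely, for all large samples from it, the KL divergence has no minimizer, and almost every trajectory with nearly optimal initial cost diverges. Once $k$ exceeds an absolute constant, the flow diverges from almost every initialization. More generally, for the output kernel $(1+r^2)^{-\alpha}$, the two theorems hold exactly when $k\le 2\alpha+2$.
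\end{abstract}

\section{Introduction}

Many dimension reduction algorithms represent data points $x_1,\dots,x_n\in\R^d$ by points $y_1,\dots,y_n\in\R^k$ that are obtained by minimizing a cost function. Among the most widely used is t-SNE \cite{vdMH08}, which runs gradient descent on the KL divergence between a Gaussian affinity of the $x_i$ and an affinity of the $y_i$ built from the kernel $(1+r^2)^{-1}$. The output dimension $k$ is chosen by the user, and the kernel is sometimes replaced by $(1+r^2)^{-\alpha}$ \cite{YKXO09}. Lighter tails have been proposed for embeddings in more than two dimensions \cite{vdM09}, and heavier tails for resolving fine clusters \cite{KLS19}.

The theory of t-SNE includes guarantees for clustered data \cite{AHK18,LS19,CM22}, examples of misleading outputs \cite{BSV25,LM26}, and large sample limits. When the perplexity is proportional to $n$, limits of minimizers are studied in \cite{AF23}, and limits of near minimizers for more general kernels in \cite{GA25}. For smaller perplexity the embeddings spread out as $n\to\infty$ \cite{MP24}, and the rescaled continuum energy can fail to have a minimizer \cite{CHMP26}.

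For a fixed sample, the basic results are due to Jeong and Wu \cite{JW24}. For a large sample from a compact manifold and perplexity $\zeta(n-1)$, they prove that the gradient flow in $\R^2$ is bounded and that a global minimizer exists. They observe that their method also covers $\R^3$, that it does not apply for $k\geq4$, and that a different kernel might restore it \cite[Remark 6.14]{JW24}. A bound of this kind is also a conjectural ingredient in the construction of critical points in \cite{HM26}. In the other direction, Weinkove \cite{Wei24} found divergent trajectories of three and four points with freely chosen affinities, and asked whether divergence can occur for generic initial data. These examples do not concern large samples from a manifold.

This leaves the following question. \textit{In which output dimensions, and for which kernels, are the theorems of Jeong and Wu true?} We answer it for every $k$ and every $\alpha>0$. Ordinary t-SNE is the case $\alpha=1$, where the last good dimension is four.

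\begin{Thm}[Main theorem 1, rough statement]
If $k\le2\alpha+2$, then under the conditions of \cite{JW24} every trajectory of the gradient flow in $\R^k$ is bounded, and the KL divergence has a global minimizer.
\end{Thm}

\begin{Thm}[Main theorem 2, rough statement]
For each $\alpha$ there are a manifold, a density and a value of $\zeta$ satisfying the same conditions, such that the following holds for all large samples and all $k>2\alpha+2$. The KL divergence has no global minimizer, and along almost every trajectory with nearly optimal initial cost all mutual distances tend to $\infty$. If $k\ge k_0(\alpha)$, this happens for almost every initial configuration.
\end{Thm}

The precise statements are Theorems \ref{thm:one} and \ref{thm:two}. Thus a Student kernel is safe in $\R^k$ exactly when it has at least $k-3$ degrees of freedom. The plane is safe for every $\alpha$, whereas $\R^3$ is safe only for $\alpha\ge1/2$. The last assertion of the second theorem also shows that the generic divergence asked about in \cite{Wei24} occurs for manifold data, in an output dimension independent of $n$.

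Both proofs start from the dilation identity of \cite{JW24}. It says that a widely spread configuration contracts if its Riesz energy with exponent $2\alpha+2$ dominates a term coming from the data. For $k\le2\alpha+2$ the normalized energy is always large, in the borderline case only by a factor $\log n$. For $k>2\alpha+2$ we design an affinity whose best embedding is a thin spherical shell of infinite radius, and we realize it approximately on a manifold. The main difficulty is that a few very close pairs of output points, invisible in the continuum limit, could supply enough energy to stop the expansion. We exclude this at stable critical points. The second variation bounds the energy of each single point, and the difference of two force balance equations then shows that nearby outputs must come from comparably nearby inputs.

Several ingredients have precedents. Logarithmic growth of the Riesz energy at the critical exponent is classical \cite{HS05}. Taking the Laplacian of the potential in a stability condition comes from the theory of interaction energies \cite{BCLR13}, and averaging test directions over many output coordinates is familiar in low rank optimization \cite{MMMO17}. Our model uses a positive semidefinite equilibrium stress in the sense of Connelly \cite{Con82}, and its realization uses Schoenberg's power series kernels \cite{Sch42}. The separation argument resembles the use of the twist condition in optimal transport \cite{Vil09}.

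Sections \ref{sec:alg} and \ref{sec:cond} fix the algorithm and the conditions. Section \ref{sec:perp} describes the affinities of a large sample, and Section \ref{sec:grad} collects facts about the flow. The first main theorem is proved in Section \ref{sec:bdd} and the second in Section \ref{sec:div}.

We write $\kappa=2\alpha+2$. The letter $C$ denotes positive constants that depend only on $\alpha$. For an array $(F_{ij})_{i\ne j}$ we put
\[
\av{F}=\frac1{n^2}\sum_{i,j|i\ne j}F_{ij},\qquad \av{F}_i=\frac1n\sum_{j|j\ne i}F_{ij}.
\]
For $m\le k$ we regard $\R^m$ as a coordinate subspace of $\R^k$.

\section{The t-SNE algorithm}\label{sec:alg}

The affinities of the data are defined, for $i\neq j$, by
\[
p_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\sigma_i^2)}{\sum_{l|l\ne i}\exp(-\|x_i-x_l\|^2/2\sigma_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n}.
\]
The bandwidth $\sigma_i$ is determined by the perplexity $Perp$ through
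\begin{equation}\label{eq:perp}
-\sum_{j|j\ne i}p_{j|i}\log p_{j|i}=\log Perp .
\end{equation}
The left side is strictly increasing in $\sigma_i$ unless all other points are equidistant from $x_i$ \cite[Lemma 4.2]{JW24}.

Fix $\alpha>0$. For $\Y=(y_1,\dots,y_n)\in(\R^k)^n$ put
\[
w_{ij}=\frac1{1+\|y_i-y_j\|^2},\qquad Z=\sum_{i,j|i\ne j}w_{ij}^\alpha,\qquad q_{ij}=\frac{w_{ij}^\alpha}{Z}.
\]
The cost is the KL divergence
\[
\cost(\Y)=\sum_{i,j|i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},
\]
and, as in \cite{JW24}, we study its gradient flow
\begin{equation}\label{eq:flow}
\frac{dy_i}{dt}=-\nabla_{y_i}\cost(\Y).
\end{equation}

\section{Conditions on the data}\label{sec:cond}

We use the conditions of \cite[Sections 3 and 4]{JW24}.

\begin{Def}
A pair $(\mu,\zeta)$ is \emph{admissible} if $\zeta\in(0,1)$ and $\mu$ is a probability measure with the following properties. Its support is a compact $C^2$ submanifold $\M\subset\R^d$ of positive dimension, with empty or Lipschitz boundary. Its density with respect to the volume of $\M$ is bounded above and below by positive constants.
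\end{Def}

Given an admissible pair, we draw $x_1,x_2,\dots$ independently from $\mu$ and apply t-SNE to $x_1,\dots,x_n$ with
\[
Perp=\zeta(n-1).
\]
Almost surely the empirical measures $\mu_n$ converge to $\mu$ weakly, or equivalently in the Wasserstein distance $W_1$.

\section{Perplexity}\label{sec:perp}

We need the affinities to be values of a kernel that is controlled in $C^1$. Uniform bounds appear in \cite[Corollary 6.12]{JW24}, and uniform convergence of the bandwidths in \cite[Proposition 3.2]{AF23}. For $x\in\R^d$ and $s\ge0$ define
\[
N(x,s)=\int e^{-s\|x-x'\|^2}d\mu(x'),\qquad J=\log N-s\,\partial_s\log N .
\]

\begin{Lem}\label{lem:perp}
Let $(\mu,\zeta)$ be admissible. For $x\in\M$, the equation $J(x,s)=\log\zeta$ has a unique solution $s(x)>0$. Put
\[
p_\mu(x,x')=\frac{e^{-s(x)\|x-x'\|^2}}{2N(x,s(x))}+\frac{e^{-s(x')\|x-x'\|^2}}{2N(x',s(x'))}.
\]
If $\mu_n\to\mu$ weakly, then for large $n$ there are positive symmetric functions $p_n$ such that $n^2p_{ij}=p_n(x_i,x_j)$ for $i\ne j$ and $p_n\to p_\mu$ in $C^1(\M\times\M)$.
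\end{Lem}

\begin{proof}
The number $-J(x,s)$ is the relative entropy, with respect to $\mu$, of the probability measure $N^{-1}e^{-s\|x-\cdot\|^2}\mu$. We have $J(x,0)=0$. For $s>0$ we have $\partial_sJ=-s\,\partial_s^2\log N<0$, because $\partial_s^2\log N$ is the variance of $\|x-\cdot\|^2$ under this measure. As $s\to\infty$ the measure converges weakly to the point mass at $x$. Since $\mu$ has no atoms, lower semicontinuity of relative entropy gives $J\to-\infty$. Hence $s(x)$ exists and is unique. By the implicit function theorem it extends smoothly to a neighborhood of $\M$.

Let $N_n(x,s)=\int e^{-s\|x-x'\|^2}d\mu_n(x')-1/n$, and define $J_n$ from $N_n$ as above. By equicontinuity, $N_n\to N$ locally uniformly together with all derivatives. So for large $n$ the equation $J_n(x,s)=\log(\zeta(n-1)/n)$ has a solution $s_n(x)$, and $s_n\to s$ in $C^1(\M)$. With $s=1/2\sigma_i^2$, the denominator of $p_{j|i}$ is $nN_n(x_i,s)$ and the left side of \eqref{eq:perp} is $\log n+J_n(x_i,s)$. Thus $1/2\sigma_i^2=s_n(x_i)$. We obtain $p_n$ by using $N_n$ and $s_n$ in the formula for $p_\mu$.
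\end{proof}

\section{Gradient descent}\label{sec:grad}

In this section $(p_{ij})$ is any positive symmetric probability on the pairs $i\neq j$. Up to an additive constant,
\begin{equation}\label{eq:cost}
\cost(\Y)=\alpha\sum_{i,j|i\ne j}p_{ij}\log(1+\|y_i-y_j\|^2)+\log Z .
\end{equation}
Differentiating gives
\begin{equation}\label{eq:grad}
\nabla_{y_i}\cost=4\alpha\sum_{j|j\ne i}(p_{ij}-q_{ij})w_{ij}(y_i-y_j).
\end{equation}
This field is bounded and its components sum to zero, so the flow exists for all time and preserves the center of mass. Using $w_{ij}\|y_i-y_j\|^2=1-w_{ij}$ and $\sum(p_{ij}-q_{ij})=0$, we obtain the dilation identity
\begin{equation}\label{eq:dil}
\Y\cdot\nabla\cost(\Y)=2\alpha\sum_{i,j|i\ne j}(q_{ij}-p_{ij})w_{ij}.
\end{equation}
This identity and the next lemma go back to \cite[Lemmas 6.4 and 6.2]{JW24}; see also \cite{Wei24}.

\begin{Lem}\label{lem:ratio}
On each sublevel set of $\cost$, all ratios $w_{ij}/w_{i'j'}$ are bounded below by a positive constant. In particular, within such a set, if one mutual distance tends to $\infty$ then all of them do.
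\end{Lem}

\begin{proof}
The terms $-p_{ij}\log q_{ij}$ are nonnegative and their sum is bounded. So each $q_{ij}$ is bounded below, and $(w_{ij}/w_{i'j'})^\alpha\ge q_{ij}$.
\end{proof}

We call a critical point of $\cost$ \emph{stable} if the Hessian there is positive semidefinite. Every local minimizer is stable.

\begin{Prop}\label{prop:dich}
Each trajectory of \eqref{eq:flow} either converges to a critical point or satisfies $\min_{i\ne j}\|y_i-y_j\|\to\infty$. The initial configurations whose trajectories converge to a critical point that is not stable form a Lebesgue null set.
\end{Prop}

\begin{proof}
By \L ojasiewicz's theorem, a gradient trajectory of a real analytic function either converges or tends to infinity in norm \cite[Theorem 2.2]{AMA05}. In the second case the diameter tends to infinity, because the center of mass is fixed, and Lemma \ref{lem:ratio} applies.

For a $C^1$ diffeomorphism of Euclidean space, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite[Theorem 2]{LPP19}. Apply this to the time one map of the flow, whose derivative at a critical point is $\exp(-\operatorname{Hess}\cost)$.
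\end{proof}

\begin{Lem}\label{lem:stable}
Let $\Y\in(\R^k)^n$ be a stable critical point. For any vectors $\phi_1,\dots,\phi_n$ in a Euclidean space,
\[
(k-\kappa)\sum_{i,j|i\ne j}q_{ij}w_{ij}\|\phi_i-\phi_j\|^2\le k\sum_{i,j|i\ne j}p_{ij}w_{ij}\|\phi_i-\phi_j\|^2 .
\]
\end{Lem}

\begin{proof}
By summing over coordinates we may assume $\phi_i\in\R$. Let $w(z)=(1+\|z\|^2)^{-1}$ and let $e\in\R^k$ be a unit vector. The second derivative of \eqref{eq:cost} in the direction $(\phi_ie)_i$ equals
\[
\sum_{i,j|i\ne j}(\phi_i-\phi_j)^2\Big(-\alpha p_{ij}\,\partial_e^2\log w+Z^{-1}\partial_e^2w^\alpha\Big)(y_i-y_j)
\]
minus the square of the first derivative of $\log Z$. So the displayed sum is nonnegative. Now sum over an orthonormal basis of $\R^k$, and use
\begin{align*}
-\Delta\log w&=2kw-4\|z\|^2w^2\le 2kw,\\
\Delta w^\alpha&=-2\alpha w^{\alpha+1}(k-\kappa w\|z\|^2)\le-2\alpha(k-\kappa)w^{\alpha+1}.\qedhere
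\end{align*}
\end{proof}

\section{Boundedness and existence of a minimizer for $k\le2\alpha+2$}\label{sec:bdd}

\subsection{An inequality for mutual distances}

The next lemma takes the place of \cite[Lemma 6.13]{JW24}. Its factor $\log n$ is what decides the case $k=\kappa$.

\begin{Lem}\label{lem:riesz}
Let $k\le\kappa$ and $n\ge16$. For distinct $y_1,\dots,y_n\in\R^k$ put $E_b=\av{\|y_i-y_j\|^{-2b}}$. Then
\[
E_1E_\alpha\le\frac{C}{\log n}E_{\alpha+1}.
\]
\end{Lem}

\begin{proof}
Let $\Theta(s)=n^{-2}\sum_{i,j}e^{-s\|y_i-y_j\|^2}$, with the diagonal included, and let $\Theta_*=\Theta-1/n$. Then
\[
\Gamma(b)E_b=\int_0^\infty s^{b-1}\Theta_*(s)\,ds .
\]
Write $B=\alpha+1$. The claim is invariant under dilations, so assume $\Gamma(B)E_B=1$. By the Fourier representation of the Gaussian,
\[
s^{k/2}\Theta(s)=(4\pi)^{-k/2}\int_{\R^k}e^{-\|\xi\|^2/4s}\Big|\frac1n\sum_je^{\mathrm i\xi\cdot y_j}\Big|^2d\xi
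\]
is nondecreasing in $s$. Since $B\ge k/2$, so is $s^B\Theta(s)$.

The function $\Theta$ decreases from $1$ to $1/n$. Choose $s_0$ with $\Theta(s_0)=n^{-1/2}$ and put $A=s_0^B\Theta(s_0)$. For $s_0\le s\le(\sqrt n/2)^{1/B}s_0$ we have $\Theta(s)\ge As^{-B}\ge2/n$, and hence $\Theta_*(s)\ge As^{-B}/2$. Integrating over this interval gives
\[
1\ge\frac{A}{2B}\log\frac{\sqrt n}2,
\]
so $A\le C/\log n$.

Let $b\in\{1,\alpha\}$ and $T=n^{1/(2B)}$. We have $\Theta_*\le\min(1,As^{-B})$ for $s\le s_0$, and $\Theta_*\le n^{-1/2}$ for $s\ge s_0$. Therefore
\begin{align*}
\Gamma(b)E_b&\le\int_0^\infty s^{b-1}\min(1,As^{-B})\,ds+n^{-1/2}\int_0^Ts^{b-1}ds+T^{b-B}\int_T^\infty s^{B-1}\Theta_*\,ds\\
&\le CA^{b/B}+Cn^{-(B-b)/(2B)}\le C(\log n)^{-b/B}.
\end{align*}
Multiplying the two bounds proves the lemma.
\end{proof}

\subsection{The first main theorem: boundedness and existence}

\begin{Thm}\label{thm:one}
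Let $k\le2\alpha+2$. There is $c_\alpha>0$ such that if $n\ge16$ and
\[
0<p_{ij}\le c_\alpha\frac{\log n}{n^2}\qquad\text{for all } i\ne j,
\]
then every trajectory of \eqref{eq:flow} is bounded and converges, and $\cost$ has a global minimizer. For every admissible $(\mu,\zeta)$, these conclusions hold almost surely for all large $n$.
\end{Thm}

\begin{proof}
We work with configurations whose center of mass is $0$, and fix a nonempty sublevel set $U$ of $\cost$. By Lemma \ref{lem:ratio} there is $R>0$ such that all mutual distances are at least $1$ whenever $\Y\in U$ and $\|\Y\|\ge R$. For such $\Y$ we have $\frac12\le w_{ij}\|y_i-y_j\|^2\le1$, so Lemma \ref{lem:riesz} gives
\[
\frac{\sum p_{ij}w_{ij}}{\sum q_{ij}w_{ij}}\le c_\alpha\log n\,\frac{\av{w}\av{w^\alpha}}{\av{w^{\alpha+1}}}\le 2^{\alpha+1}c_\alpha\log n\,\frac{E_1E_\alpha}{E_{\alpha+1}}<1
\]
if $c_\alpha$ is small. By \eqref{eq:dil}, $\Y\cdot\nabla\cost(\Y)>0$.

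A trajectory starting in $U$ stays in $U$, and therefore satisfies $\|\Y(t)\|\le\max(R,\|\Y(0)\|)$. It converges by Proposition \ref{prop:dich}.

Next, given $\Y\in U$, let $\Y'$ minimize $\cost$ on the segment from $0$ to $\Y$. Then $\Y'\in U$ and $\Y'\cdot\nabla\cost(\Y')\le0$, so $\|\Y'\|<R$. Hence the infimum of $\cost$ equals its minimum over the closed ball of radius $R$.

The last assertion follows because $n^2\max p_{ij}$ stays bounded, by Lemma \ref{lem:perp}.
\end{proof}

\section{Divergence and nonexistence of a minimizer for $k>2\alpha+2$}\label{sec:div}

Let $m$ be the least integer greater than $\kappa$. Put $\beta=(\kappa+m)/2$ and $\eta=\beta-\kappa\in(0,1)$. For ordinary t-SNE, $\kappa=4$, $m=5$ and $\beta=9/2$.

We first build a model affinity on a shell in $\R^m$, singular on the diagonal. We then show that it is a limit of t-SNE affinities of manifolds. Finally we prove that samples close to the model have no stable critical point of low cost.

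\subsection{A model affinity on a thin shell}

Let $\nu$ be the uniform probability on pairs $(u,\xi)\in[-1,1]\times\mathbb S^{m-1}$. A prime denotes a second such pair. We write $\int\cdots d\nu'$ for integration in the primed pair and $\iint$ for integration against $\nu\otimes\nu$. For small $h\ge0$ put
\[
a=r_he^{hu}\xi,\qquad D_0=\|a-a'\|^2,\qquad q_0=D_0^{-\alpha},\qquad g=1+\frac{m\,a\cdot a'}{\int\|a\|^2d\nu},
\]
where $r_h>0$ is determined by $\iint q_0=1$. When $h>0$ we identify $(u,\xi)$ with $a$, so that $\nu$ has a smooth positive density on a closed shell $\Omega\subset\R^m$. The kernel $q_0$ is the output affinity of this shell in the limit of infinite dilation.

We want an input affinity close to $q_0+\tau D_0g$, for a small $\tau>0$, that has the same perplexity at every point. Put $c=\xi\cdot\xi'$ and
\[
\theta=h(u-u'),\quad \rho=\cosh\theta-c,\quad \omega=\frac1{\sqrt2}\Big(1,\tanh hu,\frac{\xi}{\cosh hu}\Big),\quad\gamma=\omega\cdot\omega' .
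\]
Then $\|\omega\|=1$, $0\le\gamma\le1$, and
\begin{equation}\label{eq:geom}
D_0=2r_h^2e^{h(u+u')}\rho,\qquad1-\gamma=\frac{\rho}{2\cosh hu\,\cosh hu'} .
\end{equation}
Define
\[
\ell=4r_0^2(1-\gamma),\qquad \hat g=1+m(2\gamma-1),\qquad W(\gamma)=\ell^{-\alpha}+\tau\ell\hat g .
\]
At $h=0$ we have $\ell=D_0$ and $\hat g=g=1+mc$. Since $c$ has mean $0$ and variance $1/m$, in this case $\int W\,d\nu'=\int q_0\,d\nu'=1$.

For small $\tau$, the function $\log(1+\tau\ell^{\alpha+1}\hat g)$ of $\gamma$ is holomorphic in the unit disc, with derivative bounded by $C\tau$. By Cauchy's estimate,
\begin{equation}\label{eq:series}
\log W(\gamma)=\sum_{l\ge0}\lambda_l\gamma^l,\qquad\frac{\alpha}{2l}\le\lambda_l\le\frac{2\alpha}l\quad(l\ge1).
\end{equation}

Let $X$ be the Banach space of $C^1$ functions on $[-1,1]$ with mean zero. For $f=(f_1,f_2)\in X^2$ define
\begin{gather*}
G=W(\gamma)\exp\Big(f_1(u)+f_1(u')+\lambda_1\gamma\big(e^{f_2(u)+f_2(u')}-1\big)\Big),\\
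N(u)=\int G\,d\nu',\qquad p=\frac{G}{2N(u)}+\frac{G}{2N(u')},\\
F_1(u)=\int(p-q_0)\Big(1+\frac{\sinh\theta}{\rho}\Big)d\nu',\qquad F_2(u)=\int\frac{G}{N(u)}\log\frac G{N(u)}\,d\nu' .
\end{gather*}
By rotation invariance these integrals do not depend on $\xi$. Also $\iint p=1$. The function $F_1$ will measure the radial force, and $F_2$ determines the perplexity.

\begin{Lem}\label{lem:ift}
Fix a small $\tau>0$. For all small $h>0$ there is $f\in X^2$, with $\|f\|_{C^1}=O(h)$, such that $F_1=0$ and $F_2$ is constant.
\end{Lem}

\begin{proof}
The mean of $F_1$ is zero, because $\iint(p-q_0)=0$ and $\sinh\theta$ is antisymmetric. Let $F(h,f)\in X^2$ consist of $F_1$ and of $F_2$ minus its mean. Then $F(0,0)=0$.

We first control the dependence on $h$. The density of $c$ is proportional to $(1-c^2)^{(m-3)/2}$, so $(1-c)^{-(\beta-1)/2}$ is integrable. Since $\rho\ge\max(\theta^2/2,1-c)$,
\begin{equation}\label{eq:rho}
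\rho^{-\alpha-1}\le C|\theta|^{\eta-1}(1-c)^{-(\beta-1)/2},\qquad\int\rho^{-\alpha-1}d\nu'\le Ch^{\eta-1}.
\end{equation}
Let $\mathcal B$ be the Banach algebra of continuous functions of $(u,u',c)\in[-1,1]^3$ with a continuous $u$-derivative. Let $T_1,T_2,T_3:\mathcal B\to C^1[-1,1]$ be integration in $d\nu'$ against the kernels
\[
\rho^{-\alpha},\qquad\rho^{-\alpha}\log\rho,\qquad\rho^{-\alpha-1}\sinh\theta .
\]
Since $|\sinh\theta|\le C\sqrt\rho$, the $\theta$-derivatives of the first two kernels are bounded by $C\rho^{-\alpha-1/2}(1+|\log\rho|)\le C(1-c)^{-(\beta-1)/2}$. So $T_1$ and $T_2$ differ from their values at $h=0$ by $O(h)$ in operator norm. The third kernel and its $u$-derivative are bounded by $Ch\rho^{-\alpha-1}$. By \eqref{eq:rho}, $\|T_3\|=O(h^\eta)$.

Write $G=\rho^{-\alpha}\Psi$ and $q_0=\rho^{-\alpha}\Psi_0$. The estimate for $T_1$ gives $r_h=r_0+O(h)$. By \eqref{eq:geom}, $\Psi$ and $\Psi_0$ are positive elements of $\mathcal B$, and $\Psi$ is smooth in $f$. Moreover $\Psi$, $D_f\Psi$ and $\Psi_0$ differ from their values at $h=0$ by $O(h)$, uniformly for bounded $f$. We have $N=T_1\Psi$ and
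\begin{align*}
F_1&=(T_1+T_3)\Big(\frac{\Psi}{2N(u)}+\frac\Psi{2N(u')}-\Psi_0\Big),\\
F_2&=\frac{T_1(\Psi\log\Psi)-\alpha T_2\Psi}{N}-\log N .
\end{align*}
Thus $F$ is smooth in $f$, and $D_fF$ is continuous at $(h,f)=(0,0)$. When $f=0$, the argument of $T_1+T_3$ is $\tau\rho^\alpha\ell\hat g+O(h)$ in $\mathcal B$, and
\[
T_3(\rho^\alpha\ell\hat g)=\int\frac{\ell}{\rho}\,\hat g\sinh\theta\,d\nu'=O(h)\quad\text{in }C^1 .
\]
It follows that $F(h,0)=O(h)$ in $X^2$.

Next we compute $\mathcal L=D_fF(0,0)$. The variation of $\log G$ in the direction $f$ is
\[
f_1(u)+f_1(u')+\lambda_1\gamma\,(f_2(u)+f_2(u')).
\]
Take expectations and covariances under the probability $W d\nu'$. At $h=0$ the variables $u'$ and $\gamma$ are independent, so the terms in $u'$ average to zero. The variation of $N$ is $f_1+\lambda_1\mathbb E[\gamma]f_2$, and we obtain
\[
\mathcal Lf=\Big(\tfrac12\big(f_1+\lambda_1\mathbb E[\gamma]f_2\big),\ \lambda_1\operatorname{Cov}(\gamma,\log W)f_2\Big).
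\]
The covariance is positive, because $\log W$ is strictly increasing by \eqref{eq:series}. Hence $\mathcal L$ is invertible. For small $h$, the map $f\mapsto f-\mathcal L^{-1}F(h,f)$ has Lipschitz constant at most $1/2$ on a fixed small ball and moves $0$ by $O(h)$. Its fixed point is the required $f$.
\end{proof}

\begin{Prop}\label{prop:model}
For each small $\tau>0$ one can choose $h>0$, and $f$ as in Lemma \ref{lem:ift}, so that $S=(p-q_0)/D_0$ has the following properties for all $a\in\Omega$:
\begin{itemize}
\item[\rm(M1)] $C^{-1}\le\|a\|\le C$, $\int q_0\,d\nu'\le2$, and $|p-q_0|\le C_0\tau q_0$, where $C_0$ depends only on $\alpha$;
\item[\rm(M2)] $\int S(a,a')(a-a')\,d\nu'=0$;
\item[\rm(M3)] $\int|S-\tau g|\,d\nu'\le\tau/20$, and in particular $\int S\,d\nu'\ge\tau/2$.
\end{itemize}
\end{Prop}

\begin{proof}
We have $N=1+O(h)$, $\ell=(1+O(h))D_0$, $\hat g=g+O(h)$ and $\int q_0\,d\nu'=1+O(h)$. Hence
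\[
p=q_0+\tau D_0g+O(h)q_0 .
\]
This gives (M1) for small $h$. With \eqref{eq:rho} it gives $\int|S-\tau g|\,d\nu'=O(h^\eta)$, and (M3) follows because $\int g\,d\nu'=1$. By rotation invariance the vector in (M2) is parallel to $a$. Since
\[
\frac{2a\cdot(a-a')}{D_0}=1+\frac{\|a\|^2-\|a'\|^2}{D_0}=1+\frac{\sinh\theta}\rho,
\]
its inner product with $2a$ is $F_1(u)=0$.
\end{proof}

We call $(\Omega,\nu,p)$ the \emph{model}. Property (M2) says that the infinitely dilated shell is in equilibrium. The positivity in (M3) is the sign in \eqref{eq:dil} that favors expansion.

\subsection{From the model to a manifold}

Put $\zeta=e^{-F_2}$. Since $F_2$ is a positive constant by Lemma \ref{lem:ift} and Jensen's inequality, $\zeta\in(0,1)$. In this subsection $\lesssim$ allows constants that depend on the model.

\begin{Lem}\label{lem:real}
There are smooth embeddings $\Phi_L:\Omega\to\R^{d_L}$, $L\geq 2$, with the following property. Let $\mu^L=(\Phi_L)_\sharp\nu$ and $p^L(a,a')=p_{\mu^L}(\Phi_L(a),\Phi_L(a'))$, computed with the above $\zeta$. Then $p^L\to p$ in $C^1$ on compact subsets of $\Omega\times\Omega$ that avoid the diagonal, and
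\begin{equation}\label{eq:unif}
\sup_{L,a}\int\Big((p^L)^{\beta/(2\alpha)}+\|\nabla_ap^L\|^{\beta/(2\alpha+1)}\Big)d\nu'<\infty .
\end{equation}
Moreover $\|\nabla p\|\lesssim\|a-a'\|^{-2\alpha-1}$.
\end{Lem}

\begin{proof}
Choose pairs of polynomials $f^L\to f$ in $C^1$. Put
\[
b_L=\Big(B-f^L_1-\frac{\lambda_1}2e^{2f^L_2}\Big)^{1/2},
\]
with a constant $B$ so large that $b_L\ge1$ for all $L$. Define
\[
\Phi_L=\Big(\sqrt{\tfrac{\lambda_1}2}\,e^{f_2^L(u)}\omega,\ \sqrt{\tfrac{\lambda_2}2}\,\omega^{\otimes2},\ \dots,\ \sqrt{\tfrac{\lambda_L}2}\,\omega^{\otimes L},\ b_L(u)\,\omega^{\otimes L}\Big).
\]
Normalizing the first block recovers $\omega$, and $\omega$ determines $(u,\xi)$ smoothly. So $\Phi_L$ is an embedding and $(\mu^L,\zeta)$ is admissible. The function $\|\Phi_L\|^2+f_1^L$ is constant. Hence $\exp(-\|\Phi_L(a)-\Phi_L(a')\|^2)$ is a constant multiple of the kernel $G_L$ given by
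\[
\log G_L=\sum_{l=0}^L\lambda_l\gamma^l+f^L_1(u)+f^L_1(u')+\lambda_1\gamma\big(e^{f^L_2(u)+f^L_2(u')}-1\big)+2b_L(u)b_L(u')\gamma^L .
\]
In particular $G_L\to G$ in $C^1$ away from the diagonal.

The quantity $1-\gamma=\frac12\|\omega-\omega'\|^2$ is comparable to $\|a-a'\|^2$, and $\|\nabla\gamma\|\lesssim\|a-a'\|$. By \eqref{eq:series}, $\sum_{l\geq1} l\lambda_l\gamma^{l-1}+L\gamma^{L-1}\lesssim(1-\gamma)^{-1}$. Therefore, uniformly in $L$,
\begin{equation}\label{eq:GL}
1\lesssim G_L\lesssim\|a-a'\|^{-2\alpha},\qquad\|\nabla\log G_L\|\lesssim\|a-a'\|^{-1}.
\end{equation}
The same bounds hold for $G$, and they give the stated bound on $\nabla p$.

Fix $s_1>1$ with $s_1\beta<m$. By \eqref{eq:GL}, the functions $N_L(a,s)=\int G_L^s\,d\nu'$ converge to $\int G^sd\nu'$ uniformly on $\Omega\times[1/2,s_1]$. The same is true after any fixed number of $s$-derivatives and at most one $a$-derivative. Indeed, the integrands are bounded by a constant times the integrable function $\|a-a'\|^{-s_1\beta}$.

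The function $J$ of Section \ref{sec:perp} does not change when the kernel is multiplied by a constant. For $\mu^L$ it therefore equals $\log N_L-s\partial_s\log N_L$, and it converges in $C^1$ as $L\to\infty$. At $s=1$ the limit equals $-F_2=\log\zeta$ for every $a$, and its $s$-derivative is negative. So the solutions $s_L(a)$ of Lemma \ref{lem:perp} converge to $1$ uniformly and, by implicit differentiation, in $C^1(\Omega)$. Since $p^L$ is the symmetrization of $G_L^{s_L(a)}/N_L(a,s_L(a))$, the convergence of $p^L$ follows. For large $L$ we also get
\[
p^L\lesssim\|a-a'\|^{-2\alpha s_1},\qquad\|\nabla p^L\|\lesssim\|a-a'\|^{-2\alpha s_1-1}.
\]
Thus the integrand in \eqref{eq:unif} is $\lesssim\|a-a'\|^{-s_1\beta}$.
\end{proof}

\subsection{Rigidity of the model}

Let $k\ge m$ and $\epsilon>0$, and let $y:\Omega\to\R^k$ be measurable. We compare $y$ with the shell by means of
\begin{equation}\label{eq:psi}
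D=\epsilon+\|y(a)-y(a')\|^2,\quad q=D^{-\alpha},\quad\psi=\frac{D-D_0}{D+D_0},\quad\E=\iint q_0\psi^2 .
\end{equation}
It is important below that $C$ does not depend on $\tau$, $h$ or $k$.

\begin{Lem}\label{lem:rigid}
\begin{itemize}
\item[\rm(a)] $\iint(p-q_0)\psi\ge-C\tau\E$.
\item[\rm(b)] Fix the model. Along any sequence of triples $(k,\epsilon,y)$ with $\E\to0$, we have $\epsilon\to0$. After composing each $y$ with an isometry of $\R^k$, we also have $\|y(a)-a\|\to0$ in measure.
\end{itemize}
\end{Lem}

\begin{proof}
We first reduce to bounded $y$. Let $R^2=3\operatorname{diam}(\Omega)^2$. Where $D\ge R^2$ we have $\psi\ge1/2$. Since $q_0\ge C^{-1}$, this set has measure at most $C_1\E$, with $C_1$ depending only on $\alpha$. If $C_1\E\ge1$, then (a) follows from (M1).

Otherwise $\epsilon<R^2$. By Fubini's theorem, after a translation, the set $\{\|y\|\ge R\}$ has measure at most $C_1\E$. Replace $y$ by $0$ on this set. By (M1), this changes $\E$ by at most $C\E$, and $\iint(p-q_0)\psi$ by at most $C\tau\E$. For both parts we may therefore assume $\|y\|\le R$ and $\epsilon\le R^2$.

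Write $y(a)=b+Aa+v(a)$, where the coordinates of $v$ are orthogonal in $L^2(\nu)$ to all affine functions. The covariance of $\nu$ is a multiple of the identity bounded below, so $b$, $v$ and the operator norm of $A$ are bounded by $C$. Put
\[
V=\epsilon+\|v(a)-v(a')\|^2,\qquad\overline V=\epsilon+2\int\|v\|^2d\nu .
\]
Orthogonality gives $\iint gV=\overline V$, and (M3) gives $\iint|S-\tau g|V\le\tau\overline V/10$. By (M2) and the symmetry of $S$, any linear function of $a-a'$ multiplied by a bounded difference $\phi(a)-\phi(a')$ has integral zero against $S$. Hence
\[
\iint S(D-D_0)=\iint SV\ge\frac9{10}\tau\overline V .
\]
Next, $D+D_0\le CD_0+2V$, $|S|D_0\le C_0\tau q_0$, and $|g|V\le Cq_0$. Thus
\[
\iint|S|(D+D_0)\psi^2\le C\tau\E+2\iint|S-\tau g|V\le C\tau\E+\frac15\tau\overline V .
\]
Since $2D_0\psi=(D-D_0)-(D+D_0)\psi^2$, we conclude that
\[
2\iint(p-q_0)\psi\ge\frac12\tau\overline V-C\tau\E .
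\]
This proves (a).

The left side is at most $C\tau\sqrt\E$. So $\E\to0$ implies $\overline V\to0$, that is, $\epsilon\to0$ and $v\to0$ in $L^2$. Also $D-D_0\to0$ in measure. Hence $\|A(a-a')\|^2-\|a-a'\|^2\to0$ in measure, and the $m\times m$ matrices $A^TA$ converge to the identity. The polar decomposition of $A$ gives the isometries in (b).
\end{proof}

We will use Lemma \ref{lem:rigid} through two pointwise inequalities.

\begin{Lem}\label{lem:point}
If $\tau$ is small, then for every number $\bar p$ with $|\bar p-q_0|\le2C_0\tau q_0$,
\begin{align}
\bar p\log(q_0/q)+q-q_0&\ge2\alpha(\bar p-q_0)\psi+C^{-1}q_0\psi^2,\label{eq:pt1}\\
(\bar p-q)(1-D_0/D)&\ge2(\bar p-q_0)\psi+C^{-1}q_0\psi^2.\label{eq:pt2}
\end{align}
\end{Lem}

\begin{proof}
Let $r=D/D_0$, so that $\psi=(r-1)/(r+1)$. Put
\[
H_1=\alpha\log r+r^{-\alpha}-1,\qquad H_2=(1-r^{-\alpha})(1-r^{-1}).
\]
Both are positive for $r\ne1$. Comparing orders as $r\to0$, $r\to1$ and $r\to\infty$ gives
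\[
\psi^2+|\log r-2\psi|\le CH_1,\qquad\psi^2+|1-r^{-1}-2\psi|\le CH_2 .
\]
The left sides of \eqref{eq:pt1} and \eqref{eq:pt2} are $q_0H_1+\alpha(\bar p-q_0)\log r$ and $q_0H_2+(\bar p-q_0)(1-r^{-1})$. Replacing $\log r$ and $1-r^{-1}$ by $2\psi$ costs at most $C\tau q_0H_1$ and $C\tau q_0H_2$, respectively.
\end{proof}

We now fix $\tau$, and with it the model. We take $\tau$ so small that all the preceding statements hold, that $2p\le\kappa q_0$, and that
\begin{equation}\label{eq:coercive}
\text{for }\bar p=p\text{, the right sides of \eqref{eq:pt1} and \eqref{eq:pt2} have integrals at least }C^{-1}\E .
\end{equation}
The last requirement can be met by Lemma \ref{lem:rigid}(a).

\subsection{Stable critical points for samples close to the model}

\begin{Def}
An \emph{$(M,\delta)$-approximation} of the model consists of distinct points $a_1,\dots,a_n\in\Omega$, with empirical measure $\nu_n$, and a positive symmetric function $\tilde p\in C^1(\Omega\times\Omega)$. Writing $\tilde p_{ij}=\tilde p(a_i,a_j)$, we require $\av{\tilde p}=1$ and:
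\begin{itemize}
\item[(A1)] $W_1(\nu_n,\nu)\le\delta$, and $|\tilde p-p|+\|\nabla(\tilde p-p)\|\le\delta$ wherever $\|a-a'\|\ge\delta$;
\item[(A2)] $\av{\|a_i-a_j\|^{-\beta}}\le M$, and for every $a\in\Omega$,
\[
\frac1n\sum_{l=1}^n\Big(\tilde p(a,a_l)^{\beta/(2\alpha)}+\|\nabla_a\tilde p(a,a_l)\|^{\beta/(2\alpha+1)}\Big)\le M .
\]
\end{itemize}
Its cost $\cost$ is defined with $p_{ij}=\tilde p_{ij}/n^2$.
\end{Def}

\begin{Prop}\label{prop:key}
For every $M$ there is $\delta>0$ with the following property. For every $(M,\delta)$-approximation and every $k\ge m$, if $\Y\in(\R^k)^n$ is a stable critical point, then
\[
\cost(\Y)>\inf_{(\R^k)^n}\cost+\delta\qquad\text{and}\qquad k<1/\delta .
\]
\end{Prop}

\begin{proof}
Suppose not. Then there is a sequence of $(M,\delta)$-approximations with $\delta\to0$, of dimensions $k\ge m$, and of stable critical points $\Y$, such that
\[
\text{(I)}\quad\cost(\Y)-\inf\cost\to0\qquad\text{or}\qquad\text{(II)}\quad k\to\infty .
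\]
By (A1), $n\to\infty$. All limits below are along this sequence. The symbol $\lesssim$ now allows constants that depend on the model and on $M$, but not on the term of the sequence.

\medskip\noindent\emph{Step 1: the energy of each point is bounded.}
Let $\epsilon=\av{w^\alpha}^{1/\alpha}$, and from now on let $y_i$ denote the points of $\Y$ multiplied by $\sqrt\epsilon$. Put $D_{ij}=\epsilon+\|y_i-y_j\|^2$. The weights of the original configuration are then $w_{ij}=\epsilon/D_{ij}$ and $q_{ij}=D_{ij}^{-\alpha}/n^2$. Equations \eqref{eq:grad} and \eqref{eq:dil} give
\begin{gather}
\sum_{l|l\ne i}(\tilde p_{il}-D_{il}^{-\alpha})D_{il}^{-1}(y_i-y_l)=0\qquad\text{for all }i,\label{eq:force}\\
\av{\tilde pD^{-1}}=\av{D^{-\alpha-1}}.\label{eq:balance}
\end{gather}
Apply Lemma \ref{lem:stable} with $\phi$ equal to the indicator of the index $i$. Then use H\"older's inequality and (A2), noting that $(\alpha+1)/\alpha<\beta/(2\alpha)$. We obtain
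\[
\av{D^{-\alpha-1}}_i\le\frac m{m-\kappa}\av{\tilde pD^{-1}}_i\lesssim\av{D^{-\alpha-1}}_i^{1/(\alpha+1)} .
\]
Hence
\begin{equation}\label{eq:row}
\av{D^{-\alpha-1}}_i+\av{\tilde pD^{-1}}_i\lesssim1\qquad\text{for every }i .
\end{equation}

\medskip\noindent\emph{Step 2: most points are close to their positions on the shell.}
Since $\nu$ is absolutely continuous, there is an optimal transport map from $\nu$ to $\nu_n$ for the quadratic cost \cite{Vil09}. It gives a partition of $\Omega$ into sets $\Omega_i$ of measure $1/n$ with
\begin{equation}\label{eq:transport}
\sum_i\int_{\Omega_i}\|a-a_i\|\,d\nu\to0 .
\end{equation}
Put $y(a)=y_i$ on $\Omega_i$ and use the notation \eqref{eq:psi}. Let $U=\bigcup_{i\ne j}\Omega_i\times\Omega_j$, a set of measure $1-1/n$. Let $\bar p=\tilde p_{ij}$ on $\Omega_i\times\Omega_j$ for $i\ne j$, and $\bar p=0$ outside $U$. Then $\iint_U\bar p=\iint_Uq=1$. By (A1) and \eqref{eq:transport}, $\bar p\to p$ in measure. By (A2), $\bar p$ is bounded in $L^{\beta/(2\alpha)}$. So
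\begin{equation}\label{eq:Lp}
\bar p\to p\quad\text{in }L^{(\alpha+1)/\alpha}(\nu\otimes\nu).
\end{equation}
We claim that $\E\to0$.

In case (I), let $\cost_*=\iint p\log(p/q_0)$. For fixed $\Lambda>0$, \eqref{eq:transport} and \eqref{eq:Lp} show that $\cost(\Lambda a_1,\dots,\Lambda a_n)$ converges to
\[
\iint p\log p+\alpha\iint p\log(\Lambda^{-2}+D_0)+\log\iint(\Lambda^{-2}+D_0)^{-\alpha}.
\]
This tends to $\cost_*$ as $\Lambda\to\infty$. Hence $\limsup\cost(\Y)\le\cost_*$. On the other hand,
\[
\cost(\Y)=\iint_U\Big(\bar p\log\frac{\bar p}q-\bar p+q\Big),
\]
and the integrand is nonnegative. Restrict the integral to the part of $U$ where $|\bar p-q_0|\le2C_0\tau q_0$. The measure of this part tends to $1$. There, write the integrand as
\[
\Big(\bar p\log\frac{\bar p}{q_0}-\bar p+q_0\Big)+\Big(\bar p\log\frac{q_0}q+q-q_0\Big)
\]
and apply \eqref{eq:pt1} to the second bracket. All remaining terms are bounded by $Cq_0$, and $|\psi|\le1$. Dominated convergence and \eqref{eq:coercive} give $\cost(\Y)\ge\cost_*+C^{-1}\E-o(1)$. So $\E\to0$.

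In case (II), apply Lemma \ref{lem:stable} with $\phi_i=a_i$. By \eqref{eq:row},
\[
\av{(D^{-\alpha}-\tilde p)D^{-1}\|a_i-a_j\|^2}\le\frac\kappa k\av{D^{-\alpha-1}\|a_i-a_j\|^2}\to0 .
\]
Write the left side as an integral over $U$. On $\Omega_i\times\Omega_j$ we have $\big|D_0-\|a_i-a_j\|^2\big|\lesssim\|a-a_i\|+\|a'-a_j\|$. By \eqref{eq:row} and \eqref{eq:transport}, replacing $\|a_i-a_j\|^2$ by $D_0$ changes the integral by $o(1)$. By \eqref{eq:row}, \eqref{eq:Lp} and H\"older's inequality, so does replacing $\bar p$ by $p$. Thus $\iint_U(q-p)D_0/D\le o(1)$. Adding $\iint_U(p-q)=o(1)$ gives
\[
\iint_U(p-q)(1-D_0/D)\le o(1).
\]
Now \eqref{eq:pt2} and \eqref{eq:coercive} give $\E\to0$.

In both cases Lemma \ref{lem:rigid}(b) applies. So $\epsilon\to0$ and, after isometries of $\R^k$, there are numbers $\epsilon'\to0$ such that
\[
\I=\{i:\|y_i-a_i\|\le\epsilon'\}
\]
has $n-o(n)$ elements.

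\medskip\noindent\emph{Step 3: separation at all scales.}
Fix a closed shell $\Omega'$ in the interior of $\Omega$, and let $\I'=\{i\in\I:a_i\in\Omega'\}$. We claim that
\begin{equation}\label{eq:sep}
\liminf\ \min_{i,j\in\I',\,i\ne j}\frac{\|y_i-y_j\|}{\|a_i-a_j\|}>0 .
\end{equation}
Otherwise, along a subsequence, there are $i,j\in\I'$ for which the ratio tends to $0$. Since $\|y_i-y_j\|\ge\|a_i-a_j\|-2\epsilon'$, we have $\|a_i-a_j\|\to0$. We may assume that $a_i,a_j\to a\in\Omega'$ and $(a_i-a_j)/\|a_i-a_j\|\to e\in\mathbb S^{m-1}$.

For $b\in\{1,\alpha+1\}$ put $K_b(z)=z(\epsilon+\|z\|^2)^{-b}$. Let $R=(\epsilon+\|z\|^2)^{1/2}$, define $R'$ from $z'$ in the same way, and suppose $R\le R'$. Then
\begin{equation}\label{eq:lip}
\|K_b(z)-K_b(z')\|\le\frac{\|z-z'\|}{(R')^{2b}}+R\big(R^{-2b}-(R')^{-2b}\big)\le(1+2b)\frac{\|z-z'\|}{R^{2b}} .
\end{equation}
Subtract the equations \eqref{eq:force} for $i$ and $j$. With all sums taken over $l\ne i,j$, we get
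\begin{align*}
\frac1n\sum_l(\tilde p_{il}-\tilde p_{jl})K_1(y_i-y_l)
={}&\frac1n\sum_l\tilde p_{jl}\big(K_1(y_j-y_l)-K_1(y_i-y_l)\big)\\
&+\frac1n\sum_l\big(K_{\alpha+1}(y_i-y_l)-K_{\alpha+1}(y_j-y_l)\big)\\
&-\frac2n(\tilde p_{ij}-D_{ij}^{-\alpha})D_{ij}^{-1}(y_i-y_j).
\end{align*}
By \eqref{eq:lip}, \eqref{eq:row}, (A2) and H\"older's inequality, the right side has norm $\lesssim\|y_i-y_j\|$. So the difference quotients $d_l=(\tilde p_{il}-\tilde p_{jl})/\|a_i-a_j\|$ satisfy
\begin{equation}\label{eq:zero}
\frac1n\sum_ld_l\ e\cdot K_1(y_i-y_l)\to0 .
\end{equation}

We compute this limit in a second way. The segment from $a_j$ to $a_i$ eventually lies in $\Omega$, so (A2) and Jensen's inequality give $n^{-1}\sum_l|d_l|^{\beta/(2\alpha+1)}\le M$. Also $\|K_1(y_i-y_l)\|^\kappa\le D_{il}^{-\alpha-1}$. The number
\[
\vartheta=1-\frac{2\alpha+1}\beta-\frac1\kappa
\]
is positive because $\beta>\kappa$. By H\"older's inequality and \eqref{eq:row}, any set $\mathcal J$ of indices contributes $\lesssim(|\mathcal J|/n)^\vartheta$ to \eqref{eq:zero}. Fix $r>0$, and let $\mathcal J$ consist of the $l$ with $l\notin\I$ or $\|a_l-a\|<r$. Then $\limsup|\mathcal J|/n\lesssim r^m$. Uniformly for $l\notin\mathcal J$,
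\[
d_l-\partial_ep(a,a_l)\to0,\qquad K_1(y_i-y_l)-\frac{a-a_l}{\|a-a_l\|^2}\to0,
\]
where $\partial_e$ acts on the first variable. Using $\nu_n\to\nu$ and then letting $r\to0$, we obtain from \eqref{eq:zero}
\begin{equation}\label{eq:twist}
\int\partial_ep(a,a')\,\frac{e\cdot(a-a')}{D_0}\,d\nu'=0 .
\end{equation}

Now differentiate the $e$-component of (M2) in the direction $e$. This is legitimate because, by Lemma \ref{lem:real}, the derivative of the integrand is $\lesssim\|a-a'\|^{-\kappa}$, and $\kappa<m$. The result is
\[
\int\partial_ep(a,a')\,\frac{e\cdot(a-a')}{D_0}\,d\nu'=-\int\Big(S+(\kappa q_0-2p)\frac{(e\cdot(a-a'))^2}{D_0^2}\Big)d\nu'\le-\frac\tau2,
\]
by (M3) and $2p\le\kappa q_0$. This contradicts \eqref{eq:twist} and proves \eqref{eq:sep}.

\medskip\noindent\emph{Step 4: the dilation identity fails.}
Fix $r>0$. Uniformly over $i,j\in\I$ with $\|a_i-a_j\|\ge r$, we have $D_{ij}-\|a_i-a_j\|^2\to0$ and $\tilde p_{ij}-p(a_i,a_j)\to0$. Keeping only these pairs and then letting $r\to0$ gives
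\[
\liminf\av{\tilde pD^{-1}}\ge\iint p/D_0 .
\]
To bound $\av{D^{-\alpha-1}}$ from above, we split the pairs into three classes.
\begin{itemize}
\item Pairs with an index outside $\I'$ contribute $\lesssim\nu(\Omega\setminus\Omega')+o(1)$, by \eqref{eq:row}.
\item Pairs in $\I'$ with $\|a_i-a_j\|<r$ eventually contribute at most $C'Mr^\eta$, by \eqref{eq:sep} and (A2). Here $C'$ does not depend on $r$.
\item The other pairs contribute at most $\iint q_0/D_0+o(1)$.
\end{itemize}
Let $r\to0$, and then let $\Omega'$ exhaust the interior of $\Omega$. We obtain
\[
\limsup\av{D^{-\alpha-1}}\le\iint q_0/D_0 .
\]
With \eqref{eq:balance}, these two bounds give $\iint S\le0$. This contradicts (M3).
\end{proof}

\subsection{The second main theorem: divergence and nonexistence}

\begin{Thm}\label{thm:two}
Let $\alpha>0$, and let $m$ be the least integer greater than $2\alpha+2$. There are $\delta>0$ and an admissible pair $(\mu,\zeta)$, where $\mu$ has a smooth density on a smooth manifold diffeomorphic to $\mathbb S^{m-1}\times[-1,1]$, with the following property. Almost surely there is $n_0$ such that for all $n\ge n_0$ and all $k>2\alpha+2$:
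\begin{itemize}
\item[\rm(i)] $\cost$ has no global minimizer on $(\R^k)^n$, and no local minimizer with cost at most $\inf\cost+\delta$.
\item[\rm(ii)] For Lebesgue almost every initial configuration in the nonempty open set $\{\cost<\inf\cost+\delta\}$, the flow \eqref{eq:flow} satisfies
\begin{equation}\label{eq:diverge}
\lim_{t\to\infty}\ \min_{i\ne j}\|y_i(t)-y_j(t)\|=\infty .
\end{equation}
\item[\rm(iii)] If $k\ge k_0:=\lceil1/\delta\rceil$, then $\cost$ has no local minimizer, and \eqref{eq:diverge} holds for Lebesgue almost every initial configuration in $(\R^k)^n$.
\end{itemize}
\end{Thm}

\begin{proof}
Choose $M$ larger than both the supremum in \eqref{eq:unif} and $\iint\|a-a'\|^{-\beta}$. The latter is finite because $\beta<m$. Take $\delta$ from Proposition \ref{prop:key}. By Lemma \ref{lem:real} we can fix $L$ such that
\[
|p^L-p|+\|\nabla(p^L-p)\|\le\delta/2\qquad\text{wherever }\|a-a'\|\ge\delta .
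\]
Let $\mu=\mu^L$. The sample is $x_i=\Phi_L(a_i)$, with $a_i$ drawn independently from $\nu$.

Almost surely the $a_i$ are distinct and $W_1(\nu_n,\nu)\to0$. By Hoeffding's strong law \cite{Hoe61}, the pair averages of an integrable symmetric kernel converge almost surely to its mean. So $\av{\|a_i-a_j\|^{-\beta}}\le M$ for large $n$. By Lemma \ref{lem:perp}, $n^2p_{ij}=\tilde p_n(a_i,a_j)$ for positive symmetric kernels $\tilde p_n$ that converge to $p^L$ in $C^1(\Omega\times\Omega)$. Hence the sums in (A2) converge, uniformly in $a$, to the integrals in \eqref{eq:unif}. It follows that for all large $n$ the sample gives an $(M,\delta)$-approximation. This event does not involve $k$.

By Proposition \ref{prop:key} there is no stable critical point with cost at most $\inf\cost+\delta$, and there is none at all when $k\ge k_0$. This proves the assertions about minimizers. Since the cost does not increase along the flow, the assertions about trajectories follow from Proposition \ref{prop:dich}.
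\end{proof}

\begin{Rmk}
The example is not isolated. The proof needs only the strict inequalities that lead to (A1) and (A2). By the implicit function theorem, $p^L$ depends continuously in $C^1$ on $\zeta$, on $\Phi_L$ in the $C^1$ norm, and on the density in the uniform norm. So Theorem \ref{thm:two} persists under small smooth perturbations of all three. On the other hand, ``almost every'' cannot be replaced by ``every'' in (iii). A configuration that starts in a plane stays in that plane, and converges by Theorem \ref{thm:one}.
\end{Rmk}

Theorems \ref{thm:one} and \ref{thm:two} identify all pairs $(k,\alpha)$ for which boundedness and existence hold for every admissible $(\mu,\zeta)$. They do not say which manifolds and which values of $\zeta$ lead to divergence when $k>2\alpha+2$. Our example has intrinsic dimension $m$ and covers one interval of values of $\zeta$, and the compactness argument gives no explicit value of $k_0$. In particular, we do not know whether ordinary t-SNE on large manifold samples can diverge from almost every initialization already in $\R^5$.

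\end{document}
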